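\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Class}{\mathfrak{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Optimality of Shared Prior Learning for Unpaired Image Reconstruction\\ under Unknown Noise}
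\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study image reconstruction when the noise is unknown and the training data consist of observations and of unrelated clean images.
One weakly convex regularizer, shared by two quadratic energies, is trained with a convex loss that uses the two data sets separately.
For every degradation, this loss equals a supervised loss up to a constant.
For zero-mean noise the constant is observable, so the reconstruction error can be bounded without ground truth.
Our main theorem shows that this procedure is optimal among stable methods.
If any reconstruction map has worst-case error $r$ over the noise models compatible with the data, and sensitivity $\beta$ to errors in the clean reference distribution, then ours has error $O(\beta^3r)$ and sensitivity $O(\beta^2)$.
This holds for every image distribution, forward operator and dimension, and the noise may be correlated, signal-dependent and heavy-tailed.
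For sub-Gaussian noise, the procedure also inverts an unknown well-conditioned gradient degradation, and its denoising error is within a constant factor of the supervised Bayes risk at a proportional Gaussian noise level.
In contrast, energy minimizers with vanishing Wasserstein loss can miss this risk by a factor of order $\sqrt n$ on images with $n$ pixels.
\end{abstract}

\section{Introduction}
Consider the \emph{inverse problem} of estimating a random \emph{ground truth image} $Y\in\R^{n_y}$ from an \emph{observation}
\begin{equation}
Z=g(AY)+\zeta\in\R^{n_z},\qquad\E[\zeta\mid Y]=0.
\label{eq:model}
\end{equation}
The linear operator $A$ is known and scaled to have norm at most one.
The \emph{noise} $\zeta$ and the \emph{degradation} $g$ are unknown.
We call the model \emph{centered} if $g=\Id$.
No pairs $(Y,Z)$ are available, so a training procedure has access only to the distribution $\rho$ of $Y$ and the distribution $\nu$ of $Z$, or to approximations of them.

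Pinetz, Kobler, Pock and Effland~\cite{PKPE} approach this situation by \emph{shared prior learning}.
They reconstruct by descending an energy that consists of a data fidelity term and a regularizer.
The regularizer is shared between a synthetic supervised task and the real task, and on the latter the output patches are compared with clean patches in a Wasserstein distance.
In their experiments the combination comes close to supervised training, whereas the Wasserstein loss alone does not.
Their analysis covers existence and time discretization.
It leaves open how accurately one can reconstruct from $\rho$ and $\nu$ at all, whether energy-based models reach that accuracy, and whether one can tell without ground truth that training has succeeded.

We answer these questions by keeping the shared regularizer $\Reg$ and changing the loss to
\begin{equation}
J(\Reg)=\E\min_x\big\{2|x-AY|^2+\Reg(x)\big\}-\E\min_x\big\{|x-Z|^2+\Reg(x)\big\}.
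\label{eq:loss}
\end{equation}
The first term involves only clean images, and the second only observations.
An observation is reconstructed by minimizing the second energy and applying a Lipschitz decoder, which is fitted on clean images.
Our results are the following.
\begin{enumerate}
\item
\emph{Error bounds without ground truth.}
For every joint law of $(Y,Z)$, the loss $J$ differs by a constant from a supervised loss.
In a centered model the constant is $\E|Z|^2-\E|AY|^2$, which yields a computable upper bound on the error (Theorem~\ref{thm:identity}).
\item
\emph{Optimality under arbitrary centered noise.}
Many noise models are compatible with $\rho$ and $\nu$, and an unpaired method must cope with all of them.
Energies with learned data fidelity terms describe the resulting minimax risk exactly (Theorem~\ref{thm:exact}).
Our main result, Theorem~\ref{thm:stable}, concerns methods that also tolerate an inexact reference distribution.
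It shows that minimizing~\eqref{eq:loss} matches every such method, up to a factor that depends only on the stability constant of that method.
Only finite second moments are assumed.
\item
\emph{Unknown degradations.}
Suppose that $\zeta$ is sub-Gaussian and that $g-\Id$ is a contractive gradient field.
Then the error is controlled by a supervised Bayes risk, although neither $g$, nor the noise law, nor the noise level enters the training (Theorem~\ref{thm:blind}).
\end{enumerate}
The change of loss matters: the third statement fails for the Wasserstein loss already for white Gaussian noise whose level varies between images (Theorem~\ref{thm:failure}).

Section~\ref{sec:learning} introduces the training problem and its basic properties.
Optimality is proved in Section~\ref{sec:optimal}.
Section~\ref{sec:blind} treats unknown degradations and learning from patches, and Section~\ref{sec:examples} contains examples.

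\subsection{Related Work}
Self-supervised methods replace ground truth by repeated noisy acquisitions~\cite{N2N}, by independence between pixels, or by knowledge of the noise law; see~\cite{TD} for a survey.
Distribution matching offers an alternative~\cite{DSM,PKPE,RMM,Bao}.
Wang et al.~\cite{Wang} ask for an optimal unpaired criterion when nothing is known about the degradation, and propose the optimal transport map from noisy to clean images.
Their comparison with supervised learning assumes that the reconstruction is independent of the noise.
For Gaussian noise, Khribch and Ch\'erief-Abdellatif~\cite{KC} show that the risk of this map is at most twice the Bayes risk in dimension one, and that no dimension-free factor exists at equal noise levels.
Recovering a monotone or cyclically monotone $g$ from unpaired samples is known as uncoupled regression, and is analyzed for known noise laws in~\cite{RW,SS}.

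\medskip

The functional~\eqref{eq:loss} has appeared in another role.
Without our convexity constraint, it is the dual functional of metric extrapolation in the Wasserstein space, see Gallou\"et, Natale and Todeschi~\cite[(2.11)]{GNT}, and thereby of barycentric optimal transport~\cite{GRST,GJ}.
Our contribution is its statistical analysis.
The energy gap used below is the perceptron loss of~\cite{LeCun} and a Fenchel--Young loss~\cite{BMN}.
Bounding the error of a map by such a gap is standard in the estimation of transport maps~\cite{HR}.
Adversarial regularizers~\cite{LOS} also contrast clean with corrupted data, through the values of $\Reg$ itself, and weakly convex regularizers are trained with supervision in~\cite{GNU}.

\medskip

Theorem~\ref{thm:exact} adapts the duality argument of martingale transport~\cite{BHP}.
Martingale transport is unstable in dimension at least two~\cite{BJ}, which motivates our stable formulation.
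The appearance of a Gaussian benchmark for sub-Gaussian noise is in the spirit of the comparison theorem of van Handel~\cite{vH}, although we do not use that theorem.
In Section~\ref{sec:blind} we use the decoupling inequality of~\cite{RZ,XR}, together with a splitting along the posterior mean of an auxiliary observation.
A multiscale splitting of this kind is used in~\cite{KC} to bound correlations by the Bayes risk integrated over all noise levels, whereas we need a single level.
We know of no earlier counterpart of Theorem~\ref{thm:stable}.

\subsection{Notation}
All random vectors have finite second moments.
The Euclidean norm is $|\cdot|$.
We write $\Vert V\Vert=(\E|V|^2)^{1/2}$ and $\mmse(V\mid W)=\Vert V-\E[V\mid W]\Vert^2$.
The noise-free measurement is $U=AY$, its law is $\mu$, and
\[
s\coloneqq\Vert Z\Vert^2-\Vert U\Vert^2 .
\]
The number $s$ depends only on $\mu$ and $\nu$, and equals $\Vert\zeta\Vert^2$ in a centered model.
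The set of $L$-Lipschitz maps from $\R^{n_z}$ to $\R^{n_y}$ is $\Lip_L$, and $C_2$ denotes the continuous real functions of at most quadratic growth.

\subsection{Couplings and duality}
Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, and let $\W_2^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|u-z|^2\dx\pi$.
We repeatedly use the following combination of two classical results.
\begin{lemma}\label{lem:dual}
Let $\mu,\nu$ be laws with finite second moments and let $\Theta$ be a normed space.
Let $h_\theta\in C_2$, $\theta\in\Theta$, be such that $\theta\mapsto\int h_\theta\dx\pi$ is convex and continuous for each $\pi\in\Pi(\mu,\nu)$.
If $\sup_\pi\inf_\theta\int h_\theta\dx\pi<t$, then there are $\theta\in\Theta$ and $f,\psi\in C_2$ with
\[
h_\theta(u,z)\leq f(u)+\psi(z)\quad\text{for all }u,z,\qquad\int f\dx\mu+\int\psi\dx\nu<t.
\]
\end{lemma}
\begin{proof}
The set $\Pi(\mu,\nu)$ is convex and weakly compact.
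On it, $\pi\mapsto\int h_\theta\dx\pi$ is affine, and it is continuous by uniform integrability.
Sion's minimax theorem~\cite{Sion} allows us to exchange $\sup$ and $\inf$, so $\sup_\pi\int h_\theta\dx\pi<t$ for some $\theta$.
For a nonnegative continuous cost, the optimal transport cost equals the supremum of $\int f_0\dx\mu+\int\psi_0\dx\nu$ over bounded continuous pairs whose sum lies below the cost~\cite[Theorem~5.10]{Villani}.
Apply this to $C(1+|u|^2+|z|^2)-h_\theta(u,z)$ with $C$ large.
\end{proof}

\section{Energy-based learning from unpaired data}\label{sec:learning}
We first describe the energies, then the training problem, and finally bound the minimal loss by a maximization over couplings.

\subsection{Energy functional and gradient flow}
For $\kappa\in(0,1]$, let $\Class_\kappa$ consist of the proper lower semicontinuous functions $\Reg:\R^{n_z}\to\R\cup\{\infty\}$ for which $\Reg+(1-\kappa)|\cdot|^2$ is convex.
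For the data weights $\xi\in\{1,2\}$ we set
\[
\En_\xi(x,z)=\xi|x-z|^2+\Reg(x),\qquad e_\xi(z)=\min_x\En_\xi(x,z),\qquad P_\xi z=\argmin_x\En_\xi(x,z).
\]
Both energies are $2\kappa$-strongly convex in $x$, so their gradient flows converge exponentially fast to $P_\xi z$.

A closed proper convex function is $\alpha$-strongly convex if and only if its conjugate has a $1/\alpha$-Lipschitz gradient~\cite[Theorem~18.15]{BC}.
Hence $P_\xi$ is Lipschitz and $e_\xi\in C_2$.
Moreover, as $\Reg$ runs through $\Class_\kappa$, the function
\[
\varphi(z)\coloneqq|z|^2-e_1(z)=(|\cdot|^2+\Reg)^\ast(2z)
\]
runs through all convex functions with $2/\kappa$-Lipschitz gradient, and $\nabla\varphi=2P_1$.
Define the \emph{energy gap} $\Gamma(x,z)=\En_1(x,z)-e_1(z)$. Then
\begin{equation}
|P_1z-P_1z'|\leq\frac{|z-z'|}{\kappa},\qquad
\Gamma(x,z)\geq\kappa|x-P_1z|^2,\qquad
\sqrt{\Gamma(x,z')}\leq\sqrt{\Gamma(x,z)}+\frac{|z-z'|}{\sqrt\kappa}.
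\label{eq:basic}
\end{equation}
The second inequality is strong convexity.
It implies the third, because $\Gamma(x,\cdot)-\varphi$ is affine whenever $\Reg(x)<\infty$, and therefore
$\Gamma(x,z')\leq\Gamma(x,z)+2\ip{P_1z-x}{z'-z}+|z'-z|^2/\kappa$.

\subsection{Shared prior loss functional}
Given $\kappa$ and $L$, training consists of two steps:
\begin{equation}
\Reg\in\argmin_{\Class_\kappa}\big\{J(\Reg)=\E e_2(U)-\E e_1(Z)\big\},
\qquad
H\in\argmin_{\Lip_L}\Vert H(P_2U)-Y\Vert^2.
\label{eq:training}
\end{equation}
An observation $z$ is reconstructed as $H(P_1z)$.
Neither step uses the joint law of $Y$ and $Z$.

\begin{theorem}[Existence of solutions]
Both minima in~\eqref{eq:training} are attained.
The first problem is convex in $e_1$, and the second is convex in $H$.
\end{theorem}
\begin{proof}
We claim that
\begin{equation}
e_2(u)=\max_v\big\{e_1(v)-2|v-u|^2\big\}.
\label{eq:e2}
\end{equation}
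Indeed, $\En_2(x,u)=\En_1(x,v)-2|v-u|^2+|x+v-2u|^2$, which gives ``$\geq$''.
For $x=P_2u$ and $v=2u-x$, the optimality condition for $x$ is also that of $\En_1(\cdot,v)$, and equality holds.
Thus $J$ is convex in $e_1$, and the admissible functions $e_1=|\cdot|^2-\varphi$ form a convex set.

Along a minimizing sequence we may normalize $e_1(0)=0$.
Inserting $v=2u-P_1u$ into~\eqref{eq:e2} is not needed for compactness; it suffices to insert $v=u+\nabla e_1(u)/C$ with $C=C(\kappa)$ large.
Since $\nabla e_1$ is uniformly Lipschitz, this gives $e_2\geq e_1+|\nabla e_1|^2/(2C)$.
As $\E e_1(U)-\E e_1(Z)\geq-C'(1+|\nabla e_1(0)|)$, the vectors $\nabla e_1(0)$ stay bounded.
By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to an admissible limit, with a uniform quadratic bound.
Dominated convergence applies to $\E e_1(Z)$.
Fatou's lemma applies to $\E e_2(U)$, by~\eqref{eq:e2} and $e_2\geq e_1$.
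Hence the limit is a minimizer.
The second problem is clearly convex, and it has a solution by the Arzel\`a--Ascoli theorem and Fatou's lemma.
\end{proof}

The next theorem makes no assumption on the degradation.
\begin{theorem}[Equivalence with a supervised loss]\label{thm:identity}
Let $(Y,Z)$ have any joint law, and let $\mathcal G$ be a $\sigma$-algebra for which $U$ is measurable. Set
\[
K=2U-\E[Z\mid\mathcal G],\qquad c=\Vert Z-U\Vert^2+\Vert K-U\Vert^2,\qquad S(\Reg)=J(\Reg)+c.
\]
Then, for every $\Reg\in\Class_\kappa$,
\begin{equation}
S(\Reg)=\min_X\big\{\E\Gamma(X,Z)+\Vert X-K\Vert^2\big\},
\label{eq:identity}
\end{equation}
where $X$ runs through the $\mathcal G$-measurable random vectors and $X=P_2U$ is optimal.
Every $H\in\Lip_L$ satisfies
\begin{equation}
\Vert H(P_1Z)-Y\Vert\leq\Vert H(P_2U)-Y\Vert+L\sqrt{S(\Reg)/\kappa}.
\label{eq:certificate}
\end{equation}
If $H$ solves the second problem in~\eqref{eq:training}, then for all $H_1\in\Lip_L$
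\begin{equation}
\Vert H(P_1Z)-Y\Vert\leq\Vert H_1(K)-Y\Vert+L\sqrt{2S(\Reg)/\kappa}.
\label{eq:decoder}
\end{equation}
\end{theorem}
\begin{proof}
For $\mathcal G$-measurable $X$ we have $\E\ip{X-U}{Z-U}=\E\ip{X-U}{U-K}$. Expanding the squares yields
\begin{equation}
2\Vert X-U\Vert^2-\Vert X-Z\Vert^2=\Vert X-K\Vert^2-c.
\label{eq:square}
\end{equation}
Consequently, $\E\En_2(X,U)-\E e_1(Z)+c=\E\Gamma(X,Z)+\Vert X-K\Vert^2$.
The left side is minimized by $X=P_2U$, which proves~\eqref{eq:identity}.
With~\eqref{eq:basic} we obtain
\begin{equation}
\kappa\Vert P_1Z-P_2U\Vert^2+\Vert P_2U-K\Vert^2\leq S(\Reg).
\label{eq:two}
\end{equation}
The triangle inequality now gives~\eqref{eq:certificate}.
If $H$ is optimal, then $\Vert H(P_2U)-Y\Vert\leq\Vert H_1(K)-Y\Vert+L\Vert P_2U-K\Vert$.
By~\eqref{eq:two}, $\Vert P_1Z-P_2U\Vert+\Vert P_2U-K\Vert\leq\sqrt{(1+1/\kappa)S(\Reg)}$, and~\eqref{eq:decoder} follows.
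\end{proof}

In a centered model with $\mathcal G=\sigma(U)$ we have $K=U$ and $c=s$.
The right side of~\eqref{eq:certificate} can then be evaluated from $\rho$ and $\nu$, for any regularizer and decoder.

\begin{remark}
For centered denoising ($A=\Id$) no decoder is needed, since~\eqref{eq:two} gives
\[
\Vert P_1Z-Y\Vert^2\leq(1+1/\kappa)\,(J(\Reg)+s).
\]
If $\Reg$ is finite and $\Reg-\Lambda|\cdot|^2$ is concave, the choice $X=Y$ in~\eqref{eq:identity} gives $J(\Reg)+s\leq(1+\Lambda)\Vert P_1Z-Y\Vert^2$.
Within any parametric family of such regularizers, minimizing $J$ therefore loses at most the factor $(1+1/\kappa)(1+\Lambda)$ against training on true pairs.
\end{remark}

\subsection{The minimal loss}
For $\pi\in\Pi(\mu,\nu)$ and $(\widehat U,Z)\sim\pi$, define the \emph{bias} $b_\pi(u)=\E[Z\mid\widehat U=u]-u$.
The constant of Theorem~\ref{thm:identity} for this pair and $\mathcal G=\sigma(\widehat U)$ is
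\begin{equation}
c(\pi)=s-2\E\ip{\widehat U}{b_\pi(\widehat U)}+\Vert b_\pi(\widehat U)\Vert^2=s-\Vert U\Vert^2+\Vert\widehat U-b_\pi(\widehat U)\Vert^2.
\label{eq:cpi}
\end{equation}
The following lemma constructs a good regularizer from a statement about the competing couplings.
Both Theorem~\ref{thm:stable} and Theorem~\ref{thm:blind} rest on it.

\begin{lemma}\label{lem:minimal}
Let $\pi_0\in\Pi(\mu,\nu)$, and assume that $k=\Id-b_{\pi_0}$ has a Lipschitz version. For $(\widehat U,Z)\sim\pi$ set
\[
\Phi(\pi)=2\kappa\mmse(k(\widehat U)\mid Z)-c(\pi)+c(\pi_0).
\]
Then $\min_{\Class_\kappa}J+c(\pi_0)\leq(1+2\kappa)\sup_{\pi\in\Pi(\mu,\nu)}\Phi(\pi)$.
\end{lemma}
\begin{proof}
Fix $t>\sup\Phi$. For bounded continuous maps $F,x:\R^{n_z}\to\R^{n_z}$ let
\[
h_{F,x}(u,z)=2\kappa|F(z)-k(u)|^2+2|x(u)-u|^2-|x(u)-z|^2.
\]
This expression is convex in $(F,x)$.
By~\eqref{eq:square} and the density of bounded continuous maps in $L^2$, we have $\inf_{F,x}\int h_{F,x}\dx\pi=\Phi(\pi)-c(\pi_0)$.
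Lemma~\ref{lem:dual} provides $F,x,f,\psi$ with
\[
h_{F,x}(u,z)\leq f(u)+\psi(z),\qquad\int f\dx\mu+\int\psi\dx\nu+c(\pi_0)<t.
\]
Integrating the first inequality against $\pi_0$ and using~\eqref{eq:square} gives $\Vert x(U)-k(U)\Vert^2<t$. Now define
\[
\Reg(v)=\sup_z\big\{\kappa|F(z)-v|^2-|v-z|^2-\psi(z)\big\}.
\]
The function $\Reg+(1-\kappa)|\cdot|^2$ is a supremum of affine functions.
From $|F(z)-x(u)|^2\leq2|F(z)-k(u)|^2+2|x(u)-k(u)|^2$ we get
\[
2|x(u)-u|^2+\Reg(x(u))\leq f(u)+2\kappa|x(u)-k(u)|^2.
\]
Thus $\Reg$ is proper and belongs to $\Class_\kappa$, and the right side bounds $e_2(u)$.
The definition of $\Reg$ also gives $e_1\geq-\psi$.
Hence $J(\Reg)+c(\pi_0)\leq(1+2\kappa)t$.
\end{proof}

\section{Optimality under arbitrary centered noise}\label{sec:optimal}
Let $\mathcal M$ be the set of couplings of $\rho$ and $\nu$ with $\E[Z\mid Y]=AY$.
Throughout this section we only assume that $\mathcal M$ is nonempty.
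Its elements are the centered noise models that explain the training data, and no amount of unpaired data distinguishes between them.

\subsection{Learned data fidelity terms}
We begin with the idealized case in which $\rho$ is known exactly. Consider energies on the image space of the form
\[
\En(y,z)=\mathcal D(y,z)+\Reg(y),\qquad\mathcal D(y,z)=\ip{w(y)}{Ay-z}+\psi(z),
\]
with $\Reg,\psi\in C_2$ and $w$ bounded and continuous.
Such an energy is \emph{admissible} if there is a measurable map $F$ with $\En(y,z)\geq|y-F(z)|^2$ for all $y,z$.
Its \emph{cost} is the unpaired quantity $\int\Reg\dx\rho+\int\psi\dx\nu$.

\begin{theorem}[Minimax risk]\label{thm:exact}
The minimax risk $\inf_F\sup_{\mathcal M}\Vert F(Z)-Y\Vert^2$ equals $\sup_{\mathcal M}\mmse(Y\mid Z)$, and it equals the infimum of the costs of admissible energies.
If $\widehat x(z)$ is a measurable minimizer of an admissible energy, then $\sup_{\mathcal M}\Vert\widehat x(Z)-Y\Vert^2$ is at most four times the cost.
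\end{theorem}
\begin{proof}
Under every law in $\mathcal M$, the expectation $\E\En(Y,Z)$ equals the cost.
Hence the cost bounds $\Vert F(Z)-Y\Vert^2$.
It also bounds $\Vert\widehat x(Z)-F(Z)\Vert^2$, because $\En(\widehat x(Z),Z)\leq\En(Y,Z)$.
This proves the last claim, and shows that the minimax risk lies between $r^\ast=\sup_{\mathcal M}\mmse(Y\mid Z)$ and the infimum of the costs.

For bounded continuous $F$ and $w$, let $h_{F,w}(y,z)=|F(z)-y|^2+\ip{w(y)}{z-Ay}$.
For $\pi\in\Pi(\rho,\nu)$, the value $\inf_{F,w}\int h_{F,w}\dx\pi$ is $\mmse(Y\mid Z)$ if $\pi\in\mathcal M$ and $-\infty$ otherwise.
For any $t>r^\ast$, Lemma~\ref{lem:dual} therefore yields an admissible energy with $\Reg=f$ and cost below $t$.
\end{proof}

\subsection{Stable reconstruction}
Theorem~\ref{thm:exact} gives no control of $w$, of the convexity of the energy, or of the effect of an error in $\rho$.
In practice the reference images come from a different collection than the observed scenes, as they do in~\cite{PKPE}.
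We therefore ask for guarantees that survive such a mismatch.

\begin{definition}\label{def:accurate}
A \emph{scenario} is a triple $(Y',U',Z)$ of an image, a noise-free measurement and an observation with $Z\sim\nu$ and $\E[Z\mid Y',U']=U'$.
Its \emph{mismatch} with the reference $Y\sim\rho$, $U=AY$, is
\[
\Delta=\W_2^2\big(\mathrm{law}(Y',U'),\mathrm{law}(Y,U)\big)+\big|\Vert U'\Vert^2-\Vert U\Vert^2\big|.
\]
A measurable map $F:\R^{n_z}\to\R^{n_y}$ is \emph{$(r,\beta)$-accurate} if $\Vert F(Z)-Y'\Vert^2\leq r+\beta\Delta$ in every scenario.
\end{definition}

\begin{remark}
The second term of $\Delta$ is the error in the noise power $s$, and it cannot be omitted.
Mix a law in $\mathcal M$ with $\rho\otimes\nu$, giving the latter the weight $t$.
This produces a scenario with $Y'=Y$ and $U'=U-t(U-\E U)$.
Its Wasserstein term is at most $t^2\Vert Y-\E Y\Vert^2$, and its Bayes risk is at least $t\Vert Y-\E Y\Vert^2$.
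Without the second term, the choice $t=1/(2\beta)$ would force $r\geq\Vert Y-\E Y\Vert^2/(4\beta)$ for every map and every $\beta\geq1$, even for noise-free data.
\end{remark}

The competitor $F$ in the next theorem is arbitrary.
It need not be continuous or derive from an energy, and it may depend on $\rho$, on $\nu$ and on the true noise model.

\begin{theorem}[Optimality]\label{thm:stable}
\leavevmode
\begin{enumerate}
\item[(i)]
For all $\Reg\in\Class_\kappa$ and $H\in\Lip_L$, the map $H\circ P_1$ is $(\widehat r,\,3+6L^2/\kappa)$-accurate, where
\[
\widehat r=3\Vert H(P_2U)-Y\Vert^2+\frac{3L^2}{\kappa}\big(J(\Reg)+s\big)
\]
is computable from $\rho$ and $\nu$.
\item[(ii)]
Suppose that some map $F$ is $(r,\beta)$-accurate with $\beta\geq1$.
Let $(\Reg,H)$ solve~\eqref{eq:training} with $\kappa=1/(2\beta)$ and $L=\sqrt{2\beta}$.
Then $\widehat r\leq342\,\beta^3r$. In particular, $H\circ P_1$ is $(342\,\beta^3r,\,27\beta^2)$-accurate.
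\end{enumerate}
\end{theorem}

Thus the training loss is informative in both directions.
A small value of $\widehat r$ certifies the reconstruction, and a large value proves that every method of comparable stability fails in some scenario.

\begin{proof}
For (i), fix a scenario.
Couple $(Y,U)$ optimally with $(Y',U')$, conditionally independently of $Z$ given $(Y',U')$.
Apply Theorem~\ref{thm:identity} with $\mathcal G=\sigma(Y,Y',U')$.
Since $\E[Z\mid\mathcal G]=U'$,
\[
c=\Vert Z-U'\Vert^2+2\Vert U'-U\Vert^2=s+\Vert U\Vert^2-\Vert U'\Vert^2+2\Vert U'-U\Vert^2\leq s+2\Delta.
\]
By~\eqref{eq:certificate},
\[
\Vert H(P_1Z)-Y'\Vert\leq\Vert H(P_2U)-Y\Vert+L\sqrt{(J(\Reg)+s+2\Delta)/\kappa}+\sqrt\Delta,
\]
and squaring proves (i).
For (ii), we construct first a regularizer and then a decoder from the accuracy of $F$.

\paragraph{The regularizer}
Let $\pi_0$ be the law of $(U,Z)$ under an element of $\mathcal M$, so that $k=\Id$ and $c(\pi_0)=s$ in Lemma~\ref{lem:minimal}.
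For an arbitrary $\pi\in\Pi(\mu,\nu)$ and $(\widehat U,Z)\sim\pi$, write
\[
b=b_\pi(\widehat U),\qquad p=\E\ip{\widehat U}{b},\qquad m=\mmse(\widehat U\mid Z).
\]
The laws $\mu$ and $\nu$ have the same mean, so $\E b=0$.
By~\eqref{eq:cpi},
\[
\Phi(\pi)=m/\beta+2p-\Vert b\Vert^2.
\]
Choose $\widehat Y\sim\rho$ with $A\widehat Y=\widehat U$, conditionally independent of $Z$ given $\widehat U$.
Then $(\widehat Y,\widehat U+b,Z)$ is a scenario with $\Delta\leq2\Vert b\Vert^2+2|p|$.
Using $AF(Z)$ as an estimator of $\widehat U$, we find that every coupling satisfies
\begin{equation}
m\leq r+2\beta\Vert b\Vert^2+2\beta|p|.
\label{eq:every}
\end{equation}
We apply~\eqref{eq:every} to mixtures of couplings.
Under mixing, $b_\pi$ and $p$ are affine, and $m$ is concave and nonnegative.

If $p\leq0$, then~\eqref{eq:every} for $(\pi+\pi_0)/2$ gives $m\leq2r+\beta\Vert b\Vert^2-2\beta p$. Hence $\Phi(\pi)\leq2r/\beta$.

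If $p>0$, we cancel $p$ by means of the product coupling.
We may assume that $\Phi(\pi)>0$.
Let $\omega=\Vert U-\E U\Vert^2$.
Then $m\leq\omega$ and $0<p\leq\sqrt\omega\,\Vert b\Vert$, so that $\Vert b\Vert^2<\omega+2\sqrt\omega\,\Vert b\Vert$.
It follows that $\Vert b\Vert\leq3\sqrt\omega$ and $p\leq3\omega$.
The weights $t=1/(4\beta)$ and $t'=tp/\omega$ thus satisfy $t+t'\leq1$, and we can form
\[
\pi'=(1-t-t')\pi_0+t\pi+t'\,\mu\otimes\nu.
\]
The product coupling has bias $\E U-u$ and Bayes risk $\omega$.
Hence the bias of $\pi'$ is
\[
t\Big(b_\pi(u)-\frac p\omega(u-\E U)\Big).
\]
This is $t$ times the component of $b_\pi$ orthogonal to $u-\E U$ in $L^2(\mu)$.
Its norm is at most $t\Vert b\Vert$, and the value of $p$ for $\pi'$ is zero.
The Bayes risk of $\pi'$ is at least $tm+t'\omega=t(m+p)$.
Therefore~\eqref{eq:every} for $\pi'$ gives $m+p\leq4\beta r+\Vert b\Vert^2/2$, and
\[
\Phi(\pi)\leq2(m+p)-\Vert b\Vert^2\leq8\beta r.
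\]
In both cases $\Phi(\pi)\leq8\beta r$. By Lemma~\ref{lem:minimal}, the trained regularizer satisfies
\begin{equation}
J(\Reg)+s\leq16\beta r.
\label{eq:regbound}
\end{equation}

\paragraph{The decoder}
Let $(Y,Z)$ have a law in $\mathcal M$.
Let $Y'\sim\rho$ be coupled with $Y$ in any way, conditionally independently of $Z$ given $Y$.
The scenario $(Y,AY,Z)$ has mismatch zero, and the scenario $(Y',AY,Z)$ has mismatch at most $\Vert AY-AY'\Vert^2$.
Comparing both images with $F(Z)$ gives
\[
\Vert Y-Y'\Vert^2\leq4r+L^2\Vert AY-AY'\Vert^2.
\]
Fix $\varepsilon>0$.
Apply Lemma~\ref{lem:dual} on $\Pi(\rho,\rho)$ with $\Theta=\{0\}$, and let $\alpha=(f+\psi)/2$. By symmetry,
\[
|y-y'|^2\leq L^2|Ay-Ay'|^2+\alpha(y)+\alpha(y')\quad\text{for all }y,y',\qquad\int\alpha\dx\rho\leq2r+\varepsilon.
\]
Taking $y=y'$ shows that $\alpha\geq0$.
Let $(\mathbf e_y)_{y\in\R^{n_y}}$ be an orthonormal family in a Hilbert space $\mathbb H$, and put
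\[
\iota(y)=\big(Ay,\;L^{-1}\sqrt{\alpha(y)}\,\mathbf e_y\big)\in\R^{n_z}\times\mathbb H.
\]
The preceding inequality says that $\iota(y)\mapsto y$ is well defined and $L$-Lipschitz.
By Kirszbraun's theorem~\cite[Chapter~1]{BL}, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
Restricting such an extension to $\R^{n_z}\times\{0\}$ yields $H_0\in\Lip_L$ with $|H_0(Ay)-y|^2\leq\alpha(y)$.

We compare $H$ with $H_0$, let $\varepsilon\to0$, and use~\eqref{eq:two} and~\eqref{eq:regbound}:
\[
\Vert H(P_2U)-Y\Vert\leq\sqrt{2r}+L\Vert P_2U-U\Vert\leq\sqrt{2r}+\sqrt{32\beta^2r}\leq\sqrt{50\beta^2r}.
\]
Since $L^2/\kappa=4\beta^2$, we conclude that $\widehat r\leq150\beta^2r+192\beta^3r\leq342\beta^3r$ and $3+6L^2/\kappa\leq27\beta^2$.
\end{proof}

\section{Unknown degradations}\label{sec:blind}
We now return to the general model~\eqref{eq:model} and compare~\eqref{eq:training} with supervised learning.
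Let $a\in(0,1]$ and $\sigma>0$, and assume the following.
\begin{enumerate}
\item[(A1)] $g=\Id+\nabla B$, where $B\in C^1(\R^{n_z})$ and $\nabla B$ is $(1-a)$-Lipschitz.
\item[(A2)] $\E[\exp\ip{\lambda}{\zeta}\mid Y]\leq\exp(\sigma^2|\lambda|^2/2)$ for all $\lambda\in\R^{n_z}$.
\end{enumerate}
The supervised benchmark is
\[
\mathsf m=\mmse(U\mid W),
\]
where $W$ is drawn from $Q_U$ for any Markov kernel $Q$ whose relative entropies satisfy
\begin{equation}
\mathrm{KL}(Q_u\Vert Q_{u'})\leq\frac{|u-u'|^2}{2\tau^2},\qquad\tau=\frac{12\sigma}{a}.
\label{eq:channel}
\end{equation}
The main example is additive white Gaussian noise of level $\tau$.
In that case $\mathsf m$ is the smallest error that any Gaussian denoiser can reach with unlimited paired data.

\begin{theorem}[Comparison with supervised learning]\label{thm:blind}
Assume \textup{(A1)} and \textup{(A2)}, and let $L_0\geq1$.
Let $(\Reg,H)$ solve~\eqref{eq:training} with $\kappa=a/16$ and $L=L_0/a$, for arbitrary training distributions $\widetilde\rho,\widetilde\nu$ in place of $\rho,\nu$.
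With $\delta=\W_2(\rho,\widetilde\rho)+\W_2(\nu,\widetilde\nu)$,
\[
\Vert H(P_1Z)-Y\Vert\leq\inf_{H_0\in\Lip_{L_0}}\Vert H_0(AY)-Y\Vert+\frac{L_0}{a^2}\big(29\sqrt{\mathsf m}+66\,\delta\big).
\]
\end{theorem}

The first term is the error of the best stable inversion of noise-free data, and it vanishes for $A=\Id$.
The last term covers both a different reference collection and empirical training distributions.
The training uses only the lower bound $a$ on the conditioning of $g$, and does not use $\sigma$.
Before proving the theorem, we show that clean patches suffice.

Let $A=\Id$ on a periodic grid with $n$ pixels, and let $g$ apply one scalar function to each pixel.
Let $\mathbf P_i$ extract the patch of $n_{\mathbf p}^2$ distinct pixels at position $i$, and let $I$ be an independent uniform position.
\begin{corollary}[Learning from patches]
Assume \textup{(A1)} and \textup{(A2)}.
Train as in Theorem~\ref{thm:blind} with $L_0=1$ for the pair $(\mathbf P_IY,\mathbf P_IZ)$, and let $\mathsf m$ and $\delta$ refer to this pair.
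Then $\widehat x(z)=n_{\mathbf p}^{-2}\sum_i\mathbf P_i^\top H(P_1\mathbf P_iz)$ satisfies
\[
\frac{\Vert\widehat x(Z)-Y\Vert}{\sqrt n}\leq\frac{29\sqrt{\mathsf m}+66\,\delta}{a^2\,n_{\mathbf p}}.
\]
\end{corollary}
\begin{proof}
The patches inherit (A1), and they inherit (A2) because $|\mathbf P_i^\top\lambda|=|\lambda|$.
Each pixel of $\widehat x$ is an average of $n_{\mathbf p}^2$ estimates.
Jensen's inequality gives $\Vert\widehat x(Z)-Y\Vert^2\leq nn_{\mathbf p}^{-2}\Vert H(P_1\mathbf P_IZ)-\mathbf P_IY\Vert^2$, and Theorem~\ref{thm:blind} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Let $\pi_0$ be the law of $(U,Z)$ and write $d=\nabla B$, so that $k=\Id-d$ in Lemma~\ref{lem:minimal}.
The main part of the proof shows that $\Phi(\pi)\leq22\,\mathsf m/a$ for every $\pi\in\Pi(\mu,\nu)$.

Choose $\widehat U$ with $(\widehat U,Z)\sim\pi$, conditionally independent of $U$ given $Z$. Set
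\[
h=\widehat U-U,\qquad\eta=d(\widehat U)-d(U),\qquad D^2=\Vert h\Vert^2+\Vert\eta\Vert^2,\qquad e=\E[Z\mid\widehat U]-g(\widehat U).
\]
The differences $g(\widehat U)-g(U)=h+\eta$ and $k(\widehat U)-k(U)=h-\eta$ have norm at most $\sqrt2D$.
By conditional independence and Jensen's inequality,
\[
\mmse(k(\widehat U)\mid Z)\leq\Vert k(\widehat U)-\E[k(U)\mid Z]\Vert^2\leq2D^2.
\]
Since $\widehat U-b_\pi(\widehat U)=k(\widehat U)-e$, formula~\eqref{eq:cpi} gives $c(\pi)-c(\pi_0)=\Vert e\Vert^2-2\E\ip{k(\widehat U)}{e}$.
Moreover, $e=\E[\zeta-h-\eta\mid\widehat U]$. Therefore
\begin{equation}
\Phi(\pi)\leq4\kappa D^2-\Vert e\Vert^2-2\E\ip{k(\widehat U)}{h+\eta}+2\E\ip{k(\widehat U)}{\zeta}.
\label{eq:split}
\end{equation}

\paragraph{The degradation term}
The vectors $U$ and $\widehat U$ have the same law.
Expanding the product and using this symmetry, we obtain
\[
2\E\ip{k(\widehat U)}{h+\eta}=\Vert h\Vert^2-\Vert\eta\Vert^2-2\E\ip{d(\widehat U)+d(U)}{h}.
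\]
Let $q=1-a$ and suppose that $q>0$.
The function $f=B+q|\cdot|^2/2$ is convex with $2q$-Lipschitz gradient.
Such a function satisfies $f(u')-f(u)-\ip{\nabla f(u)}{u'-u}\geq|\nabla f(u')-\nabla f(u)|^2/(4q)$, see~\cite[Theorem~2.1.5]{Nesterov}.
At $u=U$ and $u'=\widehat U$ this reads
\[
2\ip{d(\widehat U)+d(U)}{h}\leq4\big(B(\widehat U)-B(U)\big)+q|h|^2-|\eta|^2/q.
\]
The terms involving $B$ cancel in expectation, so
\begin{equation}
2\E\ip{k(\widehat U)}{h+\eta}\geq a\Vert h\Vert^2+\frac aq\Vert\eta\Vert^2\geq aD^2.
\label{eq:monotone}
\end{equation}
If $q=0$, then $d$ is constant and the left side equals $D^2=aD^2$.

\paragraph{The noise term}
Draw $W$ from $Q_{\widehat U}$, conditionally independently of $(U,Z)$ given $\widehat U$.
Put $M=\E[k(\widehat U)\mid W]$ and $\varrho=\Vert k(\widehat U)-M\Vert$.
Since $\widehat U\sim\mu$ and $k$ is $2$-Lipschitz, we have $\varrho^2\leq4\mathsf m$.
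As $\E\ip{k(U)}{\zeta}=0$,
\[
\E\ip{k(\widehat U)}{\zeta}=\E\ip{k(\widehat U)-M}{\zeta}+\E\ip{M-k(U)}{\zeta}.
\]
In the first summand, $\zeta$ may be replaced by $\E[\zeta\mid\widehat U,W]=\E[\zeta\mid\widehat U]=e+\E[h+\eta\mid\widehat U]$.
This summand is therefore at most $\varrho(\Vert e\Vert+\sqrt2D)$.

In the second summand, $\zeta$ may be replaced by $N(U,W)\coloneqq\E[\zeta\mid U,W]$.
Let $\mathbb P$ be the law of $(U,\zeta,\widehat U,W)$, and let $\mathbb P'$ be the law obtained when $W$ is drawn from $Q_U$ instead.
By~\eqref{eq:channel}, $\mathrm{KL}(\mathbb P\Vert\mathbb P')\leq\Vert h\Vert^2/(2\tau^2)$.
Consider
\[
\chi=\sigma^{-2}\big(\ip{N}{\zeta}-|N|^2/2\big).
\]
Under $\mathbb P'$, the variables $W$ and $\zeta$ are independent given $U$, so (A2) implies $\E_{\mathbb P'}\exp\chi\leq1$.
Under $\mathbb P$, the mean of $\chi$ is $\Vert N\Vert^2/(2\sigma^2)$.
The Donsker--Varadhan inequality $\E_{\mathbb P}\chi\leq\mathrm{KL}(\mathbb P\Vert\mathbb P')+\log\E_{\mathbb P'}\exp\chi$, see~\cite[Corollary~4.15]{BLM}, yields $\Vert N\Vert\leq\sigma\Vert h\Vert/\tau\leq aD/12$.
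Together with $\Vert M-k(U)\Vert\leq\varrho+\sqrt2D$, this proves
\begin{equation}
\E\ip{k(\widehat U)}{\zeta}\leq\varrho\big(\Vert e\Vert+\sqrt2D\big)+\frac{aD}{12}\big(\varrho+\sqrt2D\big).
\label{eq:noise}
\end{equation}

We insert~\eqref{eq:monotone} and~\eqref{eq:noise} into~\eqref{eq:split}.
Using $4\kappa=a/4$, $\sqrt2/6\leq1/4$ and $2\sqrt2+1/6\leq3$, we get
\[
\Phi(\pi)\leq\big(2\varrho\Vert e\Vert-\Vert e\Vert^2\big)+\Big(3\varrho D-\frac a2D^2\Big)\leq\varrho^2+\frac{9\varrho^2}{2a}\leq\frac{22\,\mathsf m}{a}.
\]
Since $1+2\kappa\leq9/8$, Lemma~\ref{lem:minimal} shows that $S=J+c(\pi_0)$ satisfies $\min_{\Class_\kappa}S\leq25\,\mathsf m/a$.

\paragraph{The training distributions}
Couple $\widetilde Y\sim\widetilde\rho$ optimally with $Y$, conditionally independently of $Z$ given $Y$, and couple $\widetilde Z\sim\widetilde\nu$ optimally with $Z$.
Apply Theorem~\ref{thm:identity} to $(Y,Z)$ and to $(\widetilde Y,\widetilde Z)$ with the same $\mathcal G=\sigma(Y,\widetilde Y)$.
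The first pair gives $K=k(U)$ and the functional $S$ above.
The second gives $\widetilde K$ and $\widetilde S$, and $\Reg$ minimizes $\widetilde S$.
We have $\Vert\widetilde K-K\Vert\leq2\Vert\widetilde Y-Y\Vert+\Vert\widetilde Z-Z\Vert\leq2\delta$.
By~\eqref{eq:identity}, the last inequality in~\eqref{eq:basic} and Minkowski's inequality,
\[
\sqrt{\widetilde S}\leq\sqrt S+\frac{\Vert\widetilde Z-Z\Vert}{\sqrt\kappa}+\Vert\widetilde K-K\Vert\leq\sqrt S+\frac{2\delta}{\sqrt\kappa}\qquad\text{on }\Class_\kappa.
\]
Hence $\widetilde S(\Reg)^{1/2}\leq5\sqrt{\mathsf m/a}+2\delta/\sqrt\kappa$.

Because $d$ is a contraction, $k$ is a bijection with $1/a$-Lipschitz inverse.
For $H_0\in\Lip_{L_0}$, the map $H_1=H_0\circ k^{-1}$ belongs to $\Lip_L$, and
\[
\Vert H_1(\widetilde K)-\widetilde Y\Vert\leq\Vert H_0(U)-Y\Vert+(2L+1)\delta.
\]
We apply~\eqref{eq:decoder} to $(\widetilde Y,\widetilde Z)$ and return to $(Y,Z)$ by the $L/\kappa$-Lipschitz continuity of $H\circ P_1$:
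\[
\Vert H(P_1Z)-Y\Vert\leq\Vert H_0(U)-Y\Vert+5L\sqrt{\frac{2\mathsf m}{a\kappa}}+\Big(2L+2+\frac{(2\sqrt2+1)L}{\kappa}\Big)\delta.
\]
The claim follows from $\kappa=a/16$ and $L=L_0/a\geq1$.
\end{proof}

\section{Examples}\label{sec:examples}
We first list degradations covered by our results, and then show that distribution matching admits no bound of the kind in Theorem~\ref{thm:blind}.

\subsection{Noise models and degradations}
Section~\ref{sec:optimal} applies to Laplace noise, Poisson noise, multiplicative noise with mean one, and mixtures of these, with any spatial correlation.
Theorem~\ref{thm:blind} applies in the following cases.
\begin{itemize}
\item
\emph{Correlated, signal-dependent Gaussian noise} whose covariance is at most $\sigma^2\Id$. The covariance may be random and may depend on $Y$. Here $a=1$.
\item
\emph{Salt-and-pepper noise} on images with values in $[0,1]$, with an unknown corruption probability $p\leq1-a$.
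Here $g(u)=(1-p)u+p/2$ in each pixel, and $\sigma=1/2$ by Hoeffding's lemma.
\item
An \emph{unknown symmetric blur} with spectrum in $[a,2-a]$, or an \emph{unknown sensor response} with slope in $[a,2-a]$, followed by any noise satisfying (A2).
\end{itemize}
The gradient structure in (A1) cannot be dropped.
If $Y$ is uniform on a circle and $g$ is a small rotation, then $g-\Id$ is a contraction, but without noise the unpaired data are the same as for $g=\Id$.

\subsection{Comparison with the Wasserstein loss functional}
\begin{theorem}\label{thm:failure}
For all large $n$ there is an image distribution $\rho$ on $\R^{1+n}$ with the following properties.
Let $Z$ be $Y$ plus white Gaussian noise whose level is chosen independently and uniformly from $\{1,2\}$.
\begin{enumerate}
\item[(i)] Every solution of~\eqref{eq:training} with $\kappa=1/16$ and $L=1$ satisfies $\Vert H(P_1Z)-Y\Vert^2\leq29^2$.
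\item[(ii)] Let $\xi>0$, let $\Reg$ be any proper function, and let $T(z)\in\argmin_x\{\xi|x-z|^2+\Reg(x)\}$ be measurable.
If the Wasserstein distance between the law of $T(Z)$ and $\rho$ vanishes, then $\Vert T(Z)-Y\Vert^2\geq\sqrt n/10$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\ell^2=\sqrt n/2$.
Take independent variables $\epsilon$ uniform on $\{0,1\}$, $t$ uniform on $\{1,2\}$, $V$ uniform on the unit sphere of $\R^n$, and $(G_0,G)$ standard Gaussian in $\R^{1+n}$. Set
\[
Y=\epsilon\,(\ell,V),\qquad Z=Y+t\,(G_0,G).
\]
Thus an image either is blank or contains a strong feature together with a faint texture.
Assumptions (A1) and (A2) hold with $a=1$ and $\sigma=2$.
At the Gaussian level $\tau=24$, thresholding the first coordinate and ignoring the texture gives $\mathsf m\leq1/2+\ell^2\,\mathbb P(24G_0>\ell/2)\leq1$ for large $n$.
Hence (i) follows from Theorem~\ref{thm:blind}.

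For (ii), summing the minimality inequalities along a cycle shows that the graph of $T$ is cyclically monotone.
Therefore $(T(Z),Z)$ maximizes the expected inner product among all couplings of $\rho$ and $\nu$~\cite[Theorem~5.10]{Villani}.
The competitor $Y''=(t-1)(\ell,G/|G|)$ has law $\rho$.
Since $\E\big||G|-\sqrt n\big|\leq\sqrt2$,
\[
\E\ip{T(Z)}{Z}\geq\E\ip{Y''}{Z}=\ell^2/4+\E|G|\geq\ell^2/4+\sqrt n-2.
\]
Write $T(Z)=\epsilon'(\ell,V')$ with $\epsilon'\in\{0,1\}$ and $|V'|=1$, and let $p=\mathbb P(\epsilon'\neq\epsilon)$.
Because $\E\epsilon'=\E\epsilon$, we have $\E[\epsilon't]=\E[\epsilon t]+\E[(\epsilon'-\epsilon)(t-3/2)]\leq3/4+p/2$.
It follows that
\[
\E\ip{T(Z)}{Z}\leq\E\big[\ell^2\epsilon+2\ell|G_0|+1+\epsilon't|G|\big]\leq\ell^2/2+2\ell+4+(3/4+p/2)\sqrt n.
\]
The two bounds give $p\geq1/4-o(1)$, and thus $\Vert T(Z)-Y\Vert^2\geq p\ell^2\geq\sqrt n/10$ for large $n$.
\end{proof}

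Maps as in (ii) exist by Brenier's theorem~\cite[Theorem~9.4]{Villani}.
They fail because they must output the faint texture, which is cheapest to extract from the strongest noise, and the strong feature is then output along with it.
The finite data weight in the first term of~\eqref{eq:loss} allows the texture to be discarded at a cost proportional to its energy.

\section{Conclusion}
Unpaired training of a shared regularizer can be carried out with a convex loss that bounds the reconstruction error under every centered noise model.
For each pair of image and observation distributions, the resulting reconstruction matches every stable method, up to powers of the stability constant.
Under sub-Gaussian noise its error is controlled by a supervised Bayes risk, also in the presence of an unknown degradation.

Our constants are not optimized, and we report no experiments.
The theorems concern minimizers of strongly convex energies, and do not cover the early-stopped flows of the nonconvex regularizer in~\cite{PKPE}.
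The sampling term $\delta$ can decay slowly for large patches, and unknown blurs must be well conditioned.
Sample bounds for specific architectures and the optimal dependence on $\beta$ and $a$ remain open.

\end{document}
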